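# Identifying Fairness and Norms in Stochastic Giving by Replicating Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dictator may randomize because she values the lottery, as under ex-ante fairness, or because the menu makes commitment costly. We allow both motives. She maximizes a continuous concave utility of the lottery minus an additive cost that is strictly convex, steep at zero, and continuous in the menu. Neither function is known. If the marginal cost satisfies $c'(1/k)-c'(1/(k+1))\to0$, as entropy costs do, then choice probabilities determine any non-constant utility up to a positive affine transformation. For entropy-like costs, lists of at most $N$ copies of given allocations recover the utility to within $O(1/N)$ on compact sets of full-support lotteries. The condition cannot be relaxed to small increments: on a dictator's budget line, a selfish agent with a logarithmic cost behaves exactly like an ex-ante fair agent with another cost. When the cost depends on the menu's normative ceiling, the norm is identified too, provided that normative levels differ at small probabilities and utility is nowhere locally flat. One ordinal axiom characterizes the finite data sets consistent with this ceiling model.

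**Keywords:** Stochastic Choice, Ex-Ante Fairness, Perturbed Utility, Personal Norms, Identification, Replicas.

**JEL Classification Numbers:** D63; D64; D81.

> The lot causeth contentions to cease, and parteth between the mighty.
>
> Proverbs 18:18

## 1 Introduction

### 1.1 Motivation

There are two leading explanations of why a dictator tosses a coin. One is that she likes the resulting lottery, perhaps because it gives the recipient a fair chance (Machina, 1985; Saito, 2013). The other is that commitment is costly (Fudenberg, Iijima and Strzalecki, 2015). In Hashidate and Yoshihara (2026), this cost depends on the *normative ceiling*, the level of the normatively best allocation available. The explanations imply different rankings of lotteries, and the same person may have both motives. This paper asks whether her choices reveal how much of each she has.

Suppose that she chooses between keeping \$10 and giving it away, and keeps it with probability $2/3$. Now offer the gift twice, under two labels. The feasible lotteries over money are unchanged, and so is the ceiling. But she can now spread the probability of giving over two entries, which makes giving cheaper. Replication therefore acts like a price change.

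With expected utility and the cost $p\ln p$, the probability of keeping would fall to $1/2$. Suppose it falls only to $0.6$. Her utility may be curved, so that the marginal value of keeping rises from $\ln2$ to $\ln3$ as she keeps less often. Or her utility may be linear, with a marginal cost $g$ such that $g(2/3)-g(1/3)=g(0.6)-g(0.2)$. The size of the price change is unknown, and copies come only in whole numbers. We show that both obstacles can be overcome under one condition on the cost.

**The gap: the two motives have not been measured together.** Hashidate and Yoshihara assume a selfish expected utility, and they leave open whether a utility of the whole allocation can be identified alongside the norm. They prove that an ex-ante term cannot be absorbed algebraically into their objective, but point out that observational equivalence is a separate question. Their test, based on violations of Regularity, can reject the pure norm model but does not measure either motive when both are present. We address both questions for arbitrary continuous concave utilities of lotteries.

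### 1.2 Overview

The model is
$$
\rho(A)=\operatorname*{argmax}_{\mu\in\Delta(A)}\Big\{V(\mu)-\sum_{x\in A}c(\mu_x,A)\Big\}.\tag{1}
$$
The utility $V$ is continuous and concave, and it may have kinks. The cost is strictly convex, steep at zero, and continuous in the menu. We call it *fine* if the marginal costs at $1/k$ and $1/(k+1)$ differ by an amount that vanishes as $k$ grows.

The main contribution is identification. If the true cost is fine and $V$ is not constant, every representation of $\rho$ has the same $V$ up to a positive affine transformation (Theorem 2.2). The competing cost need not be fine. No prices, covariates or unbounded stakes are required. The norm in a ceiling model is identified as well, if its levels differ at small probabilities and utility is nowhere locally flat (Theorem 2.3).

The second contribution is a rate. If the curvature of the cost is of order $p^{-1-\sigma}$ near zero, with $0\le\sigma<1$, then lists of at most $N$ entries recover a non-constant $V$ to within $O(N^{\sigma-1})$ on compact sets of full-support lotteries over given allocations (Theorem 2.4). Entropy has $\sigma=0$. At $\sigma=1$, the logarithmic cost, identification can fail even when every menu is observed (Proposition 3.1).

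The third contribution is a test. A single ordinal axiom characterizes the ceiling model on finite data sets (Theorem 2.1). Its force comes from replication: finitely many menus without repeated entries place no restriction on the cost (Proposition 3.2).

### 1.3 Related Literature

The closest papers are Fudenberg et al. (2015) and Hashidate and Yoshihara (2026). Both prove cardinal uniqueness for expected utility under richness conditions that make utility unbounded. Their arguments rely on a utility difference that stays fixed across menus. With nonlinear $V$, that difference moves with the chosen lottery.

Cerreia-Vioglio, Dillenberger, Ortoleva and Riella (2019) derive stochastic choice from preferences over lotteries without a perturbation. Allen and Rehbeck (2019) identify perturbed utility models with general perturbations from variation in observed covariates. Feldman and López Vargas (2023) estimate a parametric model of risk and fairness attitudes. Lin (2026) shows that *random* non-expected utility is in general not identified.

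Replicas go back to Debreu (1960). Yellott (1977) uses invariance to uniform replication to single out logit. Gul, Natenzon and Pesendorfer (2014) and Faro (2023) develop rules that address the duplicates problem. Here the sensitivity of additive costs to duplicates is the source of identifying variation. Dong and Mononen (2026) observe that splitting a prize changes an additive perturbation while barely changing expected utility. They observe a complete ranking of lotteries, whereas we observe only the chosen one.

Several tools are borrowed. The finite test combines the inequalities of Afriat (1967), ordinal cancellation as in Fudenberg et al. (2015), and the successive removal of reference alternatives as in Lim (2021) and Kıbrıs, Masatlioglu and Suleymanov (2023). Quah and Tang (2026) give related tests of convex preference. The identification proofs use standard sequences (Krantz, Luce, Suppes and Tversky, 1971) and Minty's (1962) parametrization of monotone graphs.

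### 1.4 Outline

Section 2 presents the model, the axiom and the theorems. Section 3 discusses ex-ante fairness and the limits of identification. Section 4 concludes, and Appendix A contains the proofs.

## 2 Axiomatization

Let $X$ be a convex set of allocations in a Euclidean space, with more than one element. It may be bounded, as a dictator's budget line is. A *menu* is a nonempty finite set $A\subset X$. Write $\Delta(X)$ for the finitely supported lotteries, $\Delta(A)$ for those supported in $A$, and $\Delta^\circ(A)$ for those whose support is exactly $A$. A stochastic choice function assigns a lottery $\rho(A)\in\Delta(A)$ to every menu.

**Model.** A *utility* is a concave function $V:\Delta(X)\to\mathbb R$ such that, for each $k$, $V(\sum_{i=1}^kq_i\delta_{x_i})$ is jointly continuous in the probabilities and the allocations. A menu $A$ is *active* if $V$ is not constant on $\Delta(A)$.

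A *cost* assigns to each menu a continuous function $c(\cdot,A):[0,1]\to\mathbb R\cup\{+\infty\}$ such that:

1. on $(0,1)$ it is finite, strictly convex and $C^1$, with derivative $c_1(\cdot,A)$;
2. $c_1(p,A)\to-\infty$ as $p\to0$;
3. for each $p\in(0,1)$, $c(p,A)$ is continuous in $A$ in the Hausdorff metric.

**Definition 2.1 (Model).** A *model* is a pair $(V,c)$ of a utility and a cost. It *represents* $\rho$ if (1) holds for every menu. The cost is *fine* if, for every $A$,
$$
c_1\big(\tfrac1k,A\big)-c_1\big(\tfrac1{k+1},A\big)\longrightarrow0\qquad(k\to\infty).\tag{2}
$$

The costs $p\ln p$, $\;p\ln p+(1-p)\ln(1-p)$, and $-p^a$ with $0<a<1$ are fine. The cost $-\ln p$ is not.

**Definition 2.2 (Ceiling Model).** A *ceiling model* $(V,\varphi,c)$ has cost $c(p,\varphi(A))$, where $\varphi:X\to\mathbb R$ is continuous and $\varphi(A)=\max_{x\in A}\varphi(x)$. The function $c(p,t)$ is continuous in $t$ and $C^2$ in $p\in(0,1)$, and its curvature $c_{11}(p,t)$ is non-decreasing in $t$. The model is *tail-separated* if
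$$
\liminf_{p\to0}\frac{c_1(p,t')}{c_1(p,t)}>1\qquad\text{whenever }t'>t.
$$

Every scale family $\gamma(t)\kappa(p)$ with $\gamma$ positive and strictly increasing is tail-separated. The canonical model of Hashidate and Yoshihara is a tail-separated ceiling model with a fine cost and $V(\mu)=\mathbb E_\mu[x_1]$.

**Lists.** A *list* $L=(A,n)$ offers $n_x\ge1$ copies of each $x\in A$, where $|A|\ge2$. Its *support* is $A$ and its *length* is $\sum_xn_x$. The model chooses the lottery $\mu(n)$ that maximizes
$$
U_n(\mu)=V(\mu)-\sum_{x\in A}n_x\,c(\mu_x/n_x,A).\tag{3}
$$
Each copy of $x$ then has probability $p_x(n)=\mu_x(n)/n_x$. Lists are limits of ordinary menus, so they are not an additional primitive.

**Lemma 2.1.** *The maximizer of (3) is unique and has full support. If the entries of a list are replaced by distinct allocations converging to them, the choice probabilities in the resulting menus converge to the numbers $p_x(n)$. Hence two models that represent the same $\rho$ agree on every list.*

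**On continuity in the menu.** Condition 3 allows the cost to depend on the ceiling, the dictator's worst payoff, the range of payoffs, or all of these. It excludes direct dependence on the number of entries. As in any additive perturbed utility model, nearby allocations count as separate entries. We maintain both restrictions throughout.

### 2.1 Axiom

A *data set* $\mathcal D$ is a finite collection of lists $L=(A,n)$, each with an observed lottery $\mu^L\in\Delta^\circ(A)$. Put $p^L_x=\mu^L_x/n_x$, and let $Z$ be the set of allocations that appear in the data.

Call $x$ *$q$-popular in $L$* if $p^L_x\ge q$. When $L$ and $L'$ have the same support, the lottery chosen from $L'$ was also feasible in $L$. Using it there would change the probability of a $q$-popular allocation by
$$
F_{L,L'}(q)=\sum_{x:\,p^L_x\ge q}\big(\mu^{L'}_x-\mu^L_x\big).
$$

An *exchange* assigns weights $\pi(L,L')\ge0$ to pairs of lists with the same support, subject to $\sum_{L'}\pi(L,L')=\sum_{L'}\pi(L',L)$ for every $L$. Permuting the chosen lotteries among the lists is an example. The exchange is *demoting* if $\sum_{L,L'}\pi(L,L')F_{L,L'}(q)\le0$ for every $q$, with strict inequality for some $q$.

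**Axiom 2.1 (Ceiling Acyclicity).** Every nonempty $S\subseteq Z$ has an element $a$ such that the lists $(A,n)\in\mathcal D$ with $a\in A\subseteq S$ admit no demoting exchange.

An exchange leaves total utility unchanged. A demoting exchange moves probability toward less popular entries, where the marginal cost is lower. Among lists that share a cost, a small step in that direction would be an improvement. The element $a$ plays the role of the ceiling.

### 2.2 Results

**Theorem 2.1 (Characterization).** *For a finite data set, the following are equivalent:*

*(a) it satisfies Ceiling Acyclicity;*

*(b) it is generated by a ceiling model;*

*(c) it is generated by a tail-separated ceiling model with a fine cost.*

*These conditions can be checked by at most $|Z|^2$ linear programs, each of size polynomial in the data.*

The main result does not require the ceiling form.

**Theorem 2.2 (Identification).** *Let $(V,c)$ and $(\hat V,\hat c)$ represent the same $\rho$. Suppose that $c$ is fine and $V$ is not constant. Then there are $\alpha>0$ and $\beta\in\mathbb R$ such that*
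$$
\hat V=\alpha V+\beta\ \text{ on }\Delta(X),\qquad
\lim_{p\to0}\frac{\hat c_1(p,A)}{c_1(p,A)}=\alpha\ \text{ for every active menu }A.
$$

**The steps of the proof.** First, we steer the decision maker close to any target lottery by choosing the numbers of copies. We choose them to minimize her loss from using the target instead of her optimum. This works without differentiability or strict concavity of $V$.

Second, fineness lets us also place her marginal costs near any sufficiently low level. A given difference in marginal utility thus measures out intervals of nearly equal length all along the marginal cost scale.

Third, we lay these intervals end to end. Any competing model must also regard them as nearly equal, which forces the two utilities to have proportional gradients.

**Theorem 2.3 (The Norm).** *Let $(V,\varphi,c)$ and $(\hat V,\hat\varphi,\hat c)$ be tail-separated ceiling models that represent the same $\rho$. Suppose that $c$ is fine and that $x\mapsto V(\delta_x)$ is not constant on any nonempty relatively open subset of $X$. Let $\alpha$ be as in Theorem 2.2.*

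*(i) There is a continuous, strictly increasing $f$ with $\hat\varphi=f\circ\varphi$.*

*(ii) Let $\{x,y\}$ be active, with $t=\varphi(x)\ge\varphi(z)$ for all $z$ in the segment $[x,y]$. Suppose that $V$ is differentiable on $\Delta^\circ(\{x,z\})$ for each such $z\neq x$. Then $\hat c(p,f(t))-\alpha c(p,t)$ is affine in $p$ on some interval $(0,\bar p)$.*

The last theorem uses only finitely many lists, observed with error.

**Theorem 2.4 (Recovery from Lists of Bounded Length).** *Let $A$ be active for the model $(V,c)$. Suppose that near $p=0$ the cost $c(\cdot,A)$ is $C^2$ and $p^{1+\sigma}c_{11}(p,A)$ lies between two positive constants, where $0\le\sigma<1$. For every compact $K\subset\Delta^\circ(A)$ there are constants $C$ and $N_0$ with the following property.*

*Let $N\ge N_0$. Let $(\hat V,\hat c)$ be any model whose choices satisfy $\max_x|\hat\mu_x(n)-\mu_x(n)|\le1/N$ on all lists with support $A$ and length at most $N$. Then there are $a>0$ and $b\in\mathbb R$ such that*
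$$
\sup_{\mu\in K}\big|a\hat V(\mu)+b-V(\mu)\big|\le C\,N^{\sigma-1}.
$$

The constants do not depend on the competing model, so the analyst may use any model that fits. Neither utility needs to be smooth.

## 3 Discussion

### 3.1 Ex-Post Fairness, Ex-Ante Fairness and the Norm

Let $m(\mu)$ be the mean allocation, and consider
$$
V(\mu)=\mathbb E_\mu[u]+w(m(\mu)),\tag{4}
$$
with $u$ continuous and $w$ continuous and concave. Ex-post concerns enter through $u$ and ex-ante concerns through $w$. Saito's (2013) piecewise linear criterion has this form.

**Corollary 3.1.** *Under the hypotheses of Theorem 2.2, suppose both utilities have the form (4). Then there is an affine function $h$ on $X$ such that $\hat w=\alpha w+h$ and $\hat u=\alpha u-h+\beta$. In particular, $w$ is affine if and only if $\hat w$ is.*

An affine term can always be moved between $u$ and $w$ without changing $V$, so no more could be identified. Under the hypotheses of Theorem 2.3, the same choices also identify $\varphi$. Taking $w=0$ answers Hashidate and Yoshihara's question about social utility under those hypotheses. Allowing $w\ne0$ gives an observational counterpart to their non-absorbability result: with a fine cost, a non-affine ex-ante criterion cannot be imitated by expected utility with any cost that is continuous in the menu.

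The ceiling hypothesis can itself be examined. Suppose that the costs in Theorem 2.2 are $\gamma(A)\kappa(p)$ and $\hat\gamma(A)\hat\kappa(p)$. The limit in that theorem makes $\hat\gamma/\gamma$ constant across active menus. Choices therefore reveal whether pressure follows the most generous option, the dictator's worst payoff, or another feature of the menu.

### 3.2 Where Identification Fails

**Proposition 3.1 (The Logarithmic Cost).** *Let $X=\{(x_1,10-x_1):0\le x_1\le10\}$, $V(\mu)=\mathbb E_\mu[x_1]$ and $c(p)=-20\ln p$. There is a menu-independent cost $\hat c$ such that $(V,c)$ and $(\hat V,\hat c)$ represent the same $\rho$, where*
$$
\hat V(\mu)=\mathbb E_\mu\Big[x_1+\tfrac1{40}(x_1-5)^2\Big]-\tfrac1{40}\big(m_1(\mu)-5\big)^2 .
$$

The first dictator is selfish and risk neutral. The second has a quadratic ex-ante criterion centered at the equal split. No menu or list distinguishes them.

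The increments in (2) equal $20$ here. Multiplying $V$ and $c$ by a constant makes them any positive number without changing behavior. Thus (2) cannot be replaced by a positive upper bound on the increments, however small. The example also shows that Theorem 2.2 does not extend to $\sigma=1$, where the bound of Theorem 2.4 stops shrinking.

**Proposition 3.2 (Designs without Replication).** *Suppose that no two lists in a finite data set have the same support. Then for every cost $c$ there is a utility $V$ such that $(V,c)$ generates the data.*

This covers every finite design of nested menus. Once general concave preferences are admitted, no pattern of Regularity violations in such a design establishes that the cost depends on the menu. Theorem 2.2 escapes this conclusion because it uses limits of menus with nearly identical entries. A finite experiment should offer the same allocations in different multiplicities, as in Theorem 2.4.

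## 4 Conclusion

A preference for randomization and a cost of commitment respond differently to replication. When the cost is fine and continuous in the menu, this difference identifies an arbitrary non-constant continuous concave utility. Under the additional conditions of Theorem 2.3, it also identifies the norm.

Three matters are left open. We identify the cost only at small probabilities, and in general only asymptotically. Our axiom characterizes finite data sets, and we do not give a representation theorem on the domain of all menus. Finally, we do not show that the rate in Theorem 2.4 is optimal.

## Appendix A Proofs

### A.1 Preliminaries and Lemma 2.1

Fix a support $A$ and write $g=c_1(\cdot,A)$. Interiors, balls and derivatives are relative to the affine hull of $\Delta(A)$, and $|\cdot|$ denotes the Euclidean norm. Let
$$
\partial V(\mu)=\{v\in\mathbb R^A:V(\nu)\le V(\mu)+v\cdot(\nu-\mu)\text{ for all }\nu\in\Delta(A)\}.
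$$
Adding a constant to all coordinates of a supergradient gives another supergradient. Scalars are added to vectors, and scalar functions are applied to vectors, coordinate by coordinate.

We use the following facts about finite concave functions on open convex sets (Rockafellar, 1970, §§10, 24, 25). They are locally Lipschitz and differentiable almost everywhere. Their supergradients, normalized here to sum to zero, are locally bounded and converge to the gradient as the base point approaches a point of differentiability. Pointwise convergence to a finite limit is locally uniform.

*Proof of Lemma 2.1.* For $(y_1,\dots,y_k)\in X^k$ with $k\ge2$, repetitions allowed, consider
$$
\Phi(q)=V\Big(\sum_iq_i\delta_{y_i}\Big)-\sum_ic\big(q_i,\{y_1,\dots,y_k\}\big)
$$
on the simplex. It is upper semicontinuous and strictly concave where finite, so it has a unique maximizer.

Take a boundary point with finite value and move toward the uniform vector. Each zero coordinate contributes $+\infty$ to the directional derivative. Every other term contributes more than $-\infty$, by concavity. Hence the maximizer is interior. By symmetry and uniqueness it treats copies equally, which gives (3).

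If the $y_i$ converge, the objectives converge pointwise on the open simplex, hence locally uniformly. On a small sphere around the limiting maximizer they are eventually below their value at its center. By concavity their maximizers lie inside the sphere. So the maximizer is continuous in $(y_1,\dots,y_k)$. Tuples with distinct entries are dense in $X^k$, which proves the last assertion. ∎

The first-order condition says that, for $\mu\in\Delta^\circ(A)$,
$$
\mu=\mu(n)\iff\big(g(\mu_x/n_x)\big)_{x\in A}\in\partial V(\mu).\tag{5}
$$
Write $s(n)=g(p(n))$. Concavity also gives
$$
(v'-v)\cdot(\mu'-\mu)\le0\qquad\text{for }v\in\partial V(\mu),\ v'\in\partial V(\mu').\tag{6}
$$

### A.2 Theorem 2.1 and Proposition 3.2

Consider a subfamily of $\mathcal D$, and let $q_1<\dots<q_r$ be the values of $p^L_x$ that occur in it. For any function $g$, put $\zeta_k=g(q_k)-g(q_{k-1})$. Summation by parts gives
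$$
\sum_xg(p^L_x)\big(\mu^{L'}_x-\mu^L_x\big)=\sum_{k=2}^r\zeta_kF_{L,L'}(q_k).
$$
Consider the following system in the unknowns $\zeta_k$ and $V_L$, where $L,L'$ range over pairs with the same support:
$$
\zeta_k>0,\qquad V_{L'}-V_L\le\sum_{k=2}^r\zeta_kF_{L,L'}(q_k).\tag{7}
$$
By Motzkin's theorem of the alternative, (7) is infeasible exactly when some nonnegative weights $\pi(L,L')$ cancel the $V_L$ and make every $\sum\pi F(q_k)$ nonpositive, with at least one negative. Cancellation is the balance condition of an exchange. The function $\sum\pi F$ is constant on each $(q_{k-1},q_k]$ and zero elsewhere. Thus (7) is feasible if and only if the subfamily has no demoting exchange.

*(b) implies (a).* Let $a$ maximize $\varphi$ on $S$. The lists with $a\in A\subseteq S$ share a strictly increasing marginal cost $g$. By (5), its increments and the numbers $V_L=V(\mu^L)$ solve (7).

*(a) implies (c).* Let $J=|Z|$. Apply the axiom to $Z$ to obtain $a_J$, then to $Z\setminus\{a_J\}$ to obtain $a_{J-1}$, and so on. Choose a continuous $\varphi:X\to[1,J]$ with $\varphi(a_i)=i$. The lists of ceiling $i$ have no demoting exchange, so (7) has a solution for them.

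Choose a $C^1$ function $g_i$ on $(0,1)$ with positive derivative and the increments given by that solution. Let it equal $\ln\frac p{1-p}$ plus a constant near each endpoint. If no list has ceiling $i$, there are no increments to match.

Each ratio $g_i'/g_{i+1}'$ is bounded, and (7) is homogeneous. We may therefore rescale the $g_i$ in turn, along with the corresponding $V_L$, so that $g'_{i+1}\ge2g'_i$. Interpolate linearly between integer levels to define $g_t$, and put $c(p,t)=\int_0^pg_t$. The curvature increases in $t$. Near zero, $g_t$ is a constant plus $\gamma(t)\ln\frac p{1-p}$ with $\gamma$ strictly increasing. Hence the cost is fine and tail-separated.

It remains to construct $V$. For $L=(A,n)$ put $s^L_x=c_1(p^L_x,\varphi(A))$. Choose a continuous $u_L:X\to\mathbb R$ with
$$
u_L(x)=V_L+M|A|+s^L_x-s^L\cdot\mu^L\quad(x\in A),\qquad u_L(x)=M'\quad(x\in Z\setminus A).
$$
Then $V(\mu)=\min_L\mathbb E_\mu[u_L]$ is a utility. For suitable $M$ and $M'$, the minimum at $\mu^L$ is attained by $L$. To see this, compare $L$ with a list $L'$ of support $A'$:

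- If $A'=A$, the required inequality is (7).
- If $A\subsetneq A'$, it holds for large $M$.
- Otherwise $\mu^L$ puts positive probability outside $A'$, and it holds for large $M'$ once $M$ is fixed.

Consequently $s^L\in\partial V(\mu^L)$, and (5) shows that the model generates the data.

That (c) implies (b) is immediate. For the algorithm, at each stage test the remaining candidates for $a_i$ by solving (7) with $\zeta_k\ge1$, and remove any one that passes. If none passes, the axiom fails. If the procedure finishes, the construction gives (c).

For Proposition 3.2, use the same construction of $V$ with $s^L_x=c_1(p^L_x,A)$ for the given cost and with $V_L=0$. The first case now arises only when $L'=L$. ∎

### A.3 Steering Choice by Replication

Let $e_x$ be the unit vector of coordinate $x$.

**Lemma A.1 (One More Copy).** $0\le\mu_x(n+e_x)-\mu_x(n)\le1/(n_x+1)$.

*Proof.* Use primes for the list $n+e_x$. By (6), $\sum_y(s'_y-s_y)(\mu'_y-\mu_y)\le0$. The terms with $y\ne x$ are nonnegative, because $n_y$ is unchanged and $g$ is increasing. Hence $(s'_x-s_x)(\mu'_x-\mu_x)\le0$.

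If $\mu'_x<\mu_x$, then $p'_x<p_x$ and this product is positive. If $p'_x>p_x$, then $\mu'_x>\mu_x$ and it is again positive. Therefore
$$
\mu_x\le\mu'_x=n_xp'_x+p'_x\le\mu_x+\frac1{n_x+1}.\qquad∎
$$

**Lemma A.2 (Targeting).** *Let $\mu\in\Delta^\circ(A)$, $v\in\partial V(\mu)$ and $\varepsilon>0$. Put $\xi_x(k)=g(\mu_x/k)-v_x$. Suppose that for each $x$ there are positive integers $k_x<l_x$ with*
$$
\xi_x(k_x)\in[\varepsilon/2,\varepsilon],\qquad\xi_x(l_x)\in[-\varepsilon,-\varepsilon/2].
$$
*Then there is a list $(A,n)$ such that*
$$
\max_x|\xi_x(n_x)|\le\varepsilon,\qquad\sum_x|\mu_x(n)-\mu_x|\le3\sum_x\frac1{n_x}.
$$

*Proof.* Among integer vectors with $k_x\le n_x\le l_x$ for all $x$, let $n$ minimize the loss
$$
R(n)=U_n(\mu(n))-U_n(\mu).
$$
Put $d=\mu(n)-\mu$ and $\xi_x=\xi_x(n_x)$. Monotonicity of $g$ gives $|\xi_x|\le\varepsilon$. For $\nu\in\Delta^\circ(A)$,
$$
U_n(\nu)-U_n(\mu)=V(\nu)-V(\mu)-\sum_x\int_{\mu_x}^{\nu_x}g(t/n_x)\,dt.\tag{8}
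$$
This expression is strictly decreasing in $n_x$ when $\nu_x<\mu_x$, and strictly increasing in $n_x$ when $\nu_x>\mu_x$.

Suppose that $d_x<-1/n_x$ and $n_x<l_x$. For $n'=n+e_x$, Lemma A.1 gives $\mu_x(n')<\mu_x$. By (8),
$$
R(n')<U_n(\mu(n'))-U_n(\mu)\le R(n),
$$
a contradiction. If $d_x>1/n_x$ and $n_x>k_x$, then $n'=n-e_x$ has $\mu_x(n')>\mu_x$, and the same contradiction follows.

Let $T=\{x:|d_x|>1/n_x\}$. For $x\in T$ we have shown that $n_x=l_x$ if $d_x<0$, and $n_x=k_x$ if $d_x>0$. In both cases $\xi_xd_x\ge\frac\varepsilon2|d_x|$.

For every $x$, the difference $s_x(n)-g(\mu_x/n_x)$ has the sign of $d_x$. Together with (6), this gives $\xi\cdot d\le(s(n)-v)\cdot d\le0$. Therefore
$$
\frac\varepsilon2\sum_{x\in T}|d_x|\le-\sum_{x\notin T}\xi_xd_x\le\varepsilon\sum_{x\notin T}\frac1{n_x}.
$$
Divide by $\varepsilon/2$ and add the coordinates outside $T$. ∎

### A.4 Theorem 2.2 and Corollary 3.1

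Fix an active menu $A$. Let $\hat g=\hat c_1(\cdot,A)$ and $G=\hat g\circ g^{-1}$. The function $G$ is increasing and tends to $-\infty$ at $-\infty$. By Lemma 2.1 and (5),
$$
G(s(n))\in\partial\hat V(\mu(n))\qquad\text{for every }n.\tag{9}
$$
Let $\mu\in\Delta^\circ(A)$ be any point at which both utilities are differentiable, with gradients $v$ and $\hat v$.

**Step 1: locating the marginal costs.** Fix a small $\varepsilon>0$. We claim that for every sufficiently large real $\lambda$ there is an $n$ with
$$
|\mu(n)-\mu|\le\varepsilon,\qquad\max_x|s_x(n)-v_x+\lambda|\le2\varepsilon.\tag{10}
$$

The sequence $g(\mu_x/k)$ decreases to $-\infty$. Its steps tend to zero by (2), because $[k/\mu_x,(k+1)/\mu_x]$ is covered by a bounded number of unit intervals with integer endpoints. Hence Lemma A.2 applies to the supergradient $v-\lambda$ for all large $\lambda$. The resulting $n_x$ tend to infinity with $\lambda$, so $\mu(n)\to\mu$.

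Differentiability now gives $s(n)=v-\lambda+\theta_\lambda+o(1)$ for some scalar $\theta_\lambda$. Some $x$ has $\mu_x(n)\ge\mu_x$, and for it $s_x(n)\ge g(\mu_x/n_x)\ge v_x-\lambda-\varepsilon$. Some $y$ has $\mu_y(n)\le\mu_y$, and for it $s_y(n)\le v_y-\lambda+\varepsilon$. Thus $|\theta_\lambda|\le\varepsilon+o(1)$, which proves (10).

**Step 2: proportional gradients.** For $x,y\in A$, put $D=v_x-v_y$ and $\hat D=\hat v_x-\hat v_y$. At points within $\varepsilon$ of $\mu$, the corresponding difference for any supergradient of $\hat V$ is within $\omega$ of $\hat D$, where $\omega=\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Setting $b=v_x-\lambda$ in (9) and (10), we obtain, for all sufficiently negative $b$,
$$
\begin{aligned}
G(b-2\varepsilon)-G(b-D+2\varepsilon)&\le\hat D+\omega,\\
G(b+2\varepsilon)-G(b-D-2\varepsilon)&\ge\hat D-\omega.
\end{aligned}
$$
Sum these inequalities along arithmetic progressions with steps $D-4\varepsilon$ and $D+4\varepsilon$, respectively. Using the monotonicity of $G$ between consecutive terms, we get
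$$
\limsup_{b\to-\infty}\frac{G(b)}b\le\frac{\hat D+\omega}{D-4\varepsilon}\ \text{ if }D>4\varepsilon,\qquad
\liminf_{b\to-\infty}\frac{G(b)}b\ge\frac{\hat D-\omega}{D+4\varepsilon}\ \text{ if }D\ge0.\tag{11}
$$

Since $A$ is active, the gradient of $V$ is nonzero on a set of positive measure. So $D>0$ for some admissible $\mu,x,y$. Letting $\varepsilon\to0$ shows that $\alpha=\lim_{b\to-\infty}G(b)/b$ exists in $[0,\infty)$, and that $\hat D=\alpha D$ whenever $D>0$. The number $\alpha$ does not depend on $\mu$, $x$ or $y$.

Interchanging $x$ and $y$ covers $D<0$. If $D=0$, the second inequality in (11) gives $\hat D\le\omega+4\varepsilon\alpha$, so $\hat D\le0$. Interchanging $x$ and $y$ then gives $\hat D=0$.

Thus the locally Lipschitz function $\hat V-\alpha V$ has zero gradient almost everywhere. It is constant on $\Delta^\circ(A)$ and, by continuity, on $\Delta(A)$.

**Step 3: conclusion.** If $\alpha=0$, then $\hat V$ is constant on $\Delta(A)$, and (9) makes all coordinates of $s(n)$ equal. This contradicts (10) when $D>4\varepsilon$. So $\alpha>0$, and $\hat g(p)/g(p)\to\alpha$ by the definition of $\alpha$.

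The constants obtained for two active menus agree, since both agree with those for their union. Every lottery is supported in some active menu, because $V$ is not constant. This proves the theorem. ∎

*Proof of Corollary 3.1.* Put $h=\hat w-\alpha w$. Degenerate lotteries give $\hat u=\alpha u-h+\beta$. Substituting back gives $\mathbb E_\mu[h]=h(m(\mu))$ for every $\mu$, so $h$ is affine. ∎

### A.5 Theorem 2.3

*(i)* By Theorem 2.2, the two models have the same active menus. For active $A$ and $B$, tail separation gives
$$
\varphi(A)>\varphi(B)\iff\liminf_{p\to0}\frac{c_1(p,\varphi(A))}{c_1(p,\varphi(B))}>1,
$$
and likewise for the second model. The two lower limits coincide by Theorem 2.2. So $\varphi$ and $\hat\varphi$ order active menus identically.

By hypothesis, every singleton is a Hausdorff limit of active menus. Suppose $\varphi(a)>\varphi(b)$. Since $X$ is connected, there are active menus $A,B$ with $\varphi(a)>\varphi(A)>\varphi(B)>\varphi(b)$. Approximating $\{a\}$ and $\{b\}$ by active menus yields
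$$
\hat\varphi(a)\ge\hat\varphi(A)>\hat\varphi(B)\ge\hat\varphi(b).
$$
The converse implication follows in the same way. Hence $\hat\varphi=f\circ\varphi$ for a strictly increasing bijection $f$ between two intervals, and such a map is continuous.

*(ii)* Put $g=c_1(\cdot,t)$, $\hat g=\hat c_1(\cdot,f(t))$ and $h=\hat g-\alpha g$. Every menu $\{x,z\}$ with $z\in(x,y]$ has ceiling $t$. By (5) and differentiability, $h(p_x)=h(p_z)$ in every list with such a support.

A non-constant concave function on a segment strictly increases on leaving at least one endpoint. Suppose that $V$ does so on leaving $\delta_y$, so that its slope toward $\delta_x$ is at least some $d>0$ while $\mu_x$ is small. In the other case, interchange the multiplicities of $x$ and $z$ below.

Offer one copy of $x$ and $k\ge2$ copies of $z$. Let $p$ be the probability of the single entry, so that each other entry has probability $(1-p)/k$. Note that $p\le1/k$ implies $(1-p)/k\ge1/(k+2)$. At $z=y$ we must have $p\ge1/k$ for all large $k$, since otherwise
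$$
d\le g(p)-g\Big(\frac{1-p}k\Big)\le g\Big(\frac1k\Big)-g\Big(\frac1{k+2}\Big),
$$
and the right side tends to zero.

By the proof of Lemma 2.1, $p$ is continuous in $z$ and equals $1/(k+1)$ at $z=x$. So it takes every value in $J_k=[\frac1{k+1},\frac1k]$. For large $k$, therefore,
$$
h(p)=h\Big(\frac{1-p}k\Big)\quad\text{and}\quad\frac{1-p}k\in J_{k+1}\qquad\text{for all }p\in J_k.
$$
Hence the oscillation of $h$ on $J_k$ is eventually non-decreasing in $k$. Taking $p=1/k$ also gives
$$
\hat g\big(\tfrac1k\big)-\hat g\big(\tfrac1{k+1}\big)\le\alpha\Big[g\big(\tfrac1k\big)-g\big(\tfrac1{k+2}\big)\Big]\to0,
$$
so that oscillation tends to zero. It is therefore zero for all large $k$. Consecutive intervals share an endpoint, so $h$ is constant near zero. Integration proves (ii). ∎

### A.6 Theorem 2.4

Since $A$ is active, there are $x,y\in A$, a number $d>0$ and a closed ball $B\subset\Delta^\circ(A)$ such that $v_x-v_y\ge d$ for every supergradient $v$ of $V$ on $B$. Enlarge $K$ so that it is convex and contains $B$. Choose a polytope $K'\subset\Delta^\circ(A)$ whose interior contains $K$. Let
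$$
\Gamma=\Big\{(\mu,v):\mu\in K',\ v\in\partial V(\mu),\ \sum_zv_z=0\Big\},
$$
and let $\ell$ bound $|v|$ on $\Gamma$. Throughout, $N$ is large. All implied constants and lower bounds on $N$ depend only on $V,c,A,K$.

**Step 1: observations near every point of $\Gamma$.** Near zero, $g'(p)\ge a_1/p$ for some $a_1>0$. Put $\Theta=e^{(5\ell+3)/a_1}$ and $\lambda=-g(\Theta/N)$. As $p$ ranges over $[1/N,\Theta^2/N]$, the values $g(p)+\lambda$ cover $[-5\ell-3,5\ell+3]$. On the latter interval define the increasing function
$$
G(b)=\hat c_1\big(g^{-1}(b-\lambda),A\big).
$$
For $p$ of order $1/N$, multiplying $p$ by $1+O(1/N)$ changes $g(p)$ by $O(N^{\sigma-1})$.

Let $(\mu,v)\in\Gamma$ and $|\theta|\le4\ell+2$. Each sequence $\mu_z/k$ crosses $[1/N,\Theta^2/N]$ with consecutive ratios $1+O(1/N)$. So Lemma A.2 applies to $v+\theta-\lambda$ with $\varepsilon=O(N^{\sigma-1})$.

The resulting list has $\mu_z/n_z\in[1/N,\Theta^2/N]$ for every $z$. Its length is therefore at most $N$, and $\mu(n)=\mu+O(1/N)$. By hypothesis, $\mu'=\hat\mu(n)$ also equals $\mu+O(1/N)$. Put $s'_z=g(\mu'_z/n_z)+\lambda$. With $\eta$ a sufficiently large constant multiple of $N^{\sigma-1}$, the first-order condition of the competing model gives
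$$
|\mu'-\mu|\le\eta,\qquad\max_z|s'_z-v_z-\theta|\le\eta,\qquad G(s')\in\partial\hat V(\mu').\tag{12}
$$

**Step 2: normalization.** Multiply the competing model by a positive constant, and add a constant to its marginal cost, so that $G$ maps $I=[-\ell-1,3\ell+1]$ onto $[0,1]$. This preserves (12).

Apply (12) at the vertices of $K'$ with $\theta=0$. Each resulting point satisfies $\hat V(\nu)\le\hat V(\mu')+1$ for every $\nu\in\Delta(A)$. A concave function attains its minimum over a polytope at a vertex, so $\hat V$ has oscillation at most $1$ on the convex hull of these points. That hull contains a fixed neighborhood of $K$. By concavity, $\hat V$ is Lipschitz with constant $O(1)$ on a smaller fixed neighborhood of $K$.

**Step 3: a point where $\hat V$ is smooth.** Let $B$ have center $\mu^B$ and radius $r$, and put $\Lambda=4/r^2$. Let $\mu^*$ minimize $\hat V(\mu)+\Lambda|\mu-\mu^B|^2$ on $B$. The oscillation bound gives $|\mu^*-\mu^B|\le r/2$. Define
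$$
\hat v=-2\Lambda(\mu^*-\mu^B),\qquad\psi(\mu)=\hat V(\mu)-\hat V(\mu^*)-\hat v\cdot(\mu-\mu^*).
$$
Minimality gives $\psi(\mu)\ge-\Lambda|\mu-\mu^*|^2$ on $B$. Hence the only zero-sum supergradient of $\psi$ at $\mu^*$ is zero, and $\psi\le0$.

If $\chi\ne0$ is a zero-sum supergradient of $\psi$ at a point $\mu'$ within $\eta$ of $\mu^*$, then
$$
-4\Lambda\eta^2\le\psi\big(\mu'-\eta\chi/|\chi|\big)\le-\eta|\chi|.
$$
So at such points every zero-sum supergradient of $\hat V$ is within $4\Lambda\eta$ of $\hat v$.

Choose $(\mu^*,v^*)\in\Gamma$. Put $D=v^*_x-v^*_y\in[d,2\ell]$ and $\alpha=(\hat v_x-\hat v_y)/D$, so that $\alpha=O(1)$. For $|b|\le3\ell+2$, apply (12) at $(\mu^*,v^*)$ with $\theta=b-v^*_y$. This yields
$$
\begin{aligned}
G(b+D-\eta)-G(b+\eta)&\le\alpha D+O(\eta),\\
G(b+D+\eta)-G(b-\eta)&\ge\alpha D-O(\eta).
\end{aligned}\tag{13}
$$
A bounded number of the intervals $[b+\eta,b+D-\eta]$ cover $I$, over which $G$ rises by $1$. The first inequality therefore bounds $\alpha$ below by a positive constant.

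**Step 4: a moving average of $G$ is almost affine.** For $|b|\le\ell$, let $\bar G(b)=D^{-1}\int_0^DG(b+\theta)\,d\theta$. Then
$$
\bar G(b)-\bar G(-\ell)=\frac1D\int_{-\ell}^b\big[G(t+D)-G(t)\big]\,dt.
$$
Since $0\le G\le1$ on $I$, shifting either argument by $\eta$ changes the integral by at most $\eta$. By (13), uniformly in $|b|\le\ell$,
$$
\bar G(b)=\bar G(-\ell)+\alpha(b+\ell)+O(\eta).\tag{14}
$$

**Step 5: a path in $\Gamma$.** Fix $\mu,\nu\in K$. We claim that there is a chain $(\mu^i,v^i)\in\Gamma$, $i=0,\dots,M$, with $\mu^0=\mu$, $\mu^M=\nu$ and $M=O(1/\eta)$, whose consecutive terms differ by at most $\eta$ in each component.

For $\tau>0$ and $\zeta$ in the affine hull of $\Delta(A)$, let $P(\zeta)$ maximize $V(\cdot)-|\cdot-\zeta|^2/(2\tau)$ on $\Delta(A)$. It is characterized by $(P(\zeta)-\zeta)/\tau\in\partial V(P(\zeta))$. By (6), $P$ is $1$-Lipschitz. Moreover $P(\bar\mu-\tau\bar v)=\bar\mu$ for $(\bar\mu,\bar v)\in\Gamma$.

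Choose $(\mu,v),(\nu,v')\in\Gamma$, and let $\zeta$ run along the segment from $\mu-\tau v$ to $\nu-\tau v'$. Each such $\zeta$ is within $\tau\ell$ of some $\bar\mu\in K$, and so within $2\tau\ell$ of $\bar\mu-\tau\bar v$. Hence $P(\zeta)$ is within $2\tau\ell$ of $K$. For a small fixed $\tau$, the map $\zeta\mapsto\big(P(\zeta),(P(\zeta)-\zeta)/\tau\big)$ traces a Lipschitz path of length $O(1)$ in $\Gamma$. Subdividing it proves the claim.

**Step 6: integration along the path.** Fix $\theta\in[0,D]$. Let $(\tilde\mu^i,\tilde s^i)$ be the observation that (12) provides for $(\mu^i,v^i)$. The supergradient inequalities and Step 2 give
$$
\hat V(\nu)-\hat V(\mu)\le\sum_{i<M}G(\tilde s^i)\cdot(\tilde\mu^{i+1}-\tilde\mu^i)+O(\eta).
$$
Put
$$
E_i(\theta)=\sum_{z\in A}\big[G(v^i_z+\theta+\eta)-G(v^i_z+\theta-\eta)\big].
$$
Replacing $G(\tilde s^i)$ by $G(v^i+\theta)$ changes the $i$th term by at most $3\eta E_i(\theta)$. Next replace every $\tilde\mu^i$ by $\mu^i$. Since $|v^i-v^{i-1}|\le\eta$, summation by parts bounds the resulting change by $\eta\sum_{i<M}E_i(\theta)+O(\eta)$. Thus
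$$
\hat V(\nu)-\hat V(\mu)\le\sum_{i<M}G(v^i+\theta)\cdot(\mu^{i+1}-\mu^i)+4\eta\sum_{i<M}E_i(\theta)+O(\eta).
$$

Average this inequality over $\theta\in[0,D]$. We have $\int_0^DE_i\le2\eta|A|$ and $M=O(1/\eta)$, so the middle term contributes $O(\eta)$. Now use (14). Its constant terms drop out because the coordinates of $\mu^{i+1}-\mu^i$ sum to zero. We obtain
$$
\hat V(\nu)-\hat V(\mu)\le\alpha\sum_{i<M}v^i\cdot(\mu^{i+1}-\mu^i)+O(\eta).
$$
Finally,
$$
v^i\cdot(\mu^{i+1}-\mu^i)\le v^{i+1}\cdot(\mu^{i+1}-\mu^i)+\eta^2\le V(\mu^{i+1})-V(\mu^i)+\eta^2 .
$$
Hence $\hat V(\nu)-\hat V(\mu)\le\alpha[V(\nu)-V(\mu)]+O(\eta)$. Interchanging $\mu$ and $\nu$ shows that $\hat V-\alpha V$ has oscillation $O(\eta)$ on $K$. Dividing by $\alpha$, which is bounded away from zero, proves the theorem. ∎

### A.7 Proposition 3.1

Here $g(p)=-20/p$. In a menu with $k\ge2$ elements, the first-order conditions are $x_1+20/p_x=\lambda$. Multiplying by $p_x$ and summing gives $\lambda=m_1+20k$, where $m_1$ is the dictator's mean payoff under the chosen lottery. Hence
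$$
g(p_x)=x_1-m_1-20k,\qquad|x_1-m_1|\le10.
$$

Let $G(s)=s+\operatorname{dist}(s,20\mathbb Z)^2/40$. This function is continuous, and its slopes lie between $1/2$ and $3/2$. An antiderivative $\hat c$ of $G\circ g$ is therefore a cost. At the chosen probabilities,
$$
\hat c_1(p_x)=x_1-m_1-20k+\tfrac1{40}(x_1-m_1)^2 .
$$
Up to a term that does not depend on $x$, this equals
$$
x_1+\tfrac1{40}(x_1-5)^2-\tfrac1{20}(m_1-5)x_1,
$$
which is the gradient of the concave function $\hat V$ at the chosen lottery. By (5), the second model makes the same choice. ∎
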